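# Robust but not verifiable

Claude

*Autonomous unpublished manuscript*

## An exponential barrier for certified networks and their mixtures

**Abstract.** *If a small network is robust, is there a small network whose robustness can be verified?* We answer in the negative, with no complexity assumption, for verifiers based on linear relaxations and branch-and-bound. We give a task in dimension $d$ that a polynomial-size ReLU network solves perfectly against every $\ell_\infty$ attack of radius $0.99$. At radius $1/2$, beating chance in certified accuracy requires a network or a verification tree of size $\exp(d^{\Omega(1)})$. The bound holds at every depth, with all linear programs solved exactly, and it extends to mixtures of networks. The proof also gives an exponential size lower bound for DAG-like Lovász–Schrijver refutations.

## 1 Introduction

A provable defense comes with certificates that no admissible perturbation can fool it. Pinot et al. (2020) showed that mixtures outperform deterministic classifiers against a regularized Adversary, and closed by asking for mixtures with certified guarantees.

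For $\ell_\infty$ attacks, the standard certificates come from linear relaxations of the network, refined by branch-and-bound. These methods fail on some robust networks. But the Defender chooses the network, and certified training rests on the hope that a good choice exists. This raises two questions.

**Q1:** If a task has a small robust network, does it have a small network that these methods can certify?

**A1:** No. Section 3 defines a model of verification containing interval propagation, CROWN, exact single-neuron and multi-neuron relaxations, and branching on inputs and activations. Section 4 proves an unconditional exponential lower bound in this model. It applies to every network for one fixed task, however that network was obtained.

**Q2:** Does mixing classifiers remove the obstacle?

**A2:** No. Section 5 gives the same bound for mixtures, even when the verifier analyzes their members jointly.

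## 2 Related Work

**Randomization.** Meunier et al. (2021) proved that the randomized game has no duality gap. Gnecco-Heredia et al. (2023) showed that deterministic ensembles can match binary mixtures. Both works concern true adversarial risk, whereas we study certified risk.

**Verification.** Our model abstracts the methods of Ehlers (2017), Wong and Kolter (2018), Zhang et al. (2018), Gowal et al. (2018), Singh et al. (2019) and S. Wang et al. (2021). Salman et al. (2019) observed experimentally that even the optimal single-neuron relaxation leaves a gap, which they called the convex relaxation barrier. Katz et al. (2017) and Goldwasser et al. (2022) give hardness results for verifying a *given* network.

**Networks designed to be verified.** Baader et al. (2020) and Z. Wang et al. (2022) showed that interval-certifiable networks are universal approximators, using constructions of exponential size. The latter also prove conditional hardness of constructing such networks. Mirman et al. (2022) prove impossibility results for exact interval bounds and for one hidden layer. These results do not give an unconditional size bound at arbitrary depth.

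**Lower bound techniques.** We borrow several ideas from complexity theory.

- The task encodes the XOR-SAT function of Göös et al. (2019), in a way that resembles the link between hazard-free and monotone circuits (Ikenmeyer et al., 2019).
- The signed attack uses the pseudo-moments of Grigoriev (2001).
- Lemma 1 follows Göös et al. (2016) and Kothari et al. (2017).
- The deletion argument of Lemma 4 follows Garg et al. (2018), and the treatment of trees follows Ben-Sasson and Wigderson (2001).

Lifting arguments for linear programs leave a small error, which deep networks and large dual multipliers can amplify. The same difficulty arises for monotone linear programming circuits, where Oliveira and Pudlák (2019) left superpolynomial bounds open. Our main new step, Lemmas 2 and 3, removes it by turning the rank method (Razborov, 1990; Robere et al., 2016) into an analytic estimate on pattern matrices (Sherstov, 2011).

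## 3 Problem statement

### 3.1 Networks and certificates

**Networks.** A network has inputs $\xi_1,\dots,\xi_d$ and an ordered list of units. Unit $j$ has a pre-activation $f_j$, which is affine in the inputs and the earlier outputs. Its output is $t_j=\max(f_j,0)$ or $t_j=\mathbf 1\{f_j>0\}$.

The network output $g$ is affine in $(\xi,t)$ and takes values in $[0,1]$. It is the probability of predicting $+1$. The network is *deterministic* if $g$ takes values in $\{0,1\}$. It has *size at most $T$* if it has at most $T$ inputs and units in total, and each weight is a ratio of integers of absolute value at most $2^T$.

**Bounds.** Regard $(\xi,t)$ as formal variables. Each unit has two *phases*:

- $f_j\le0$ and $t_j=0$;
- $f_j\ge0$ and $t_j=f_j$ (or $t_j=1$ for a step unit).

We write each phase as three inequalities "affine form $\ge 0$". A *pattern* on a set of units chooses a phase for each. A *bound* is an inequality $f\le u$, with $u\in\mathbb R$ and $f\in\mathcal F:=\{0,\pm\xi_e,\pm f_j,\pm g\}$. Its *slack* is $u-f$.

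**Definition 1 (Step).** A step of order $k$ deduces $f\le u$ from a list of bounds by writing $u-f=\sum_J\ell_J$. Here $J$ ranges over sets of at most $k$ units, and each $\ell_J$ is affine. For every pattern $\tau$ on $J$, the form $\ell_J$ must be a nonnegative combination of $1$, the slacks of the listed bounds, and the forms defining $\tau$. The multipliers are arbitrary nonnegative reals.

Once the pre-activations in $J$ have finite bounds, Farkas' lemma allows $\ell_J\ge0$ to be any inequality valid for these units under the listed bounds. Thus one step of order $1$ solves the triangle relaxation exactly, and dominates interval and CROWN bounds. Higher orders give multi-neuron relaxations. Any other fixed linear form can be tracked by adding an idle unit.

**Definition 2 (Certificate).** A certificate of radius $r$ at $\xi^0$ is a tree whose root holds the bounds $\pm\xi_e\le\pm\xi^0_e+r$. Each inner node does one of two things:

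- It performs a step and passes the enlarged list to its only child.
- It splits, adding $f\le u$ for one child and $-f\le-u$ for the other. Either $f$ is an input, or $f$ is a pre-activation and $u=0$.

The certificate has *level* $c\in[0,1]$ for label $+1$ if each leaf holds a bound $-g\le u$ with $u\le-c$, or a bound $0\le u$ with $u<0$. For label $-1$, the first alternative becomes $g\le u$ with $u\le1-c$. The certificate has *size at most $T$* if it has at most $T$ nodes and its steps have order at most $\log_2T$.

A certificate of level $c$ proves that the correct label has probability at least $c$ throughout the box. The *certified accuracy* $\mathrm{CA}_{r,T}(g)$ is the expectation, over the data, of the supremum of the levels attainable at size $T$, with $\sup\emptyset=0$. The certificate may depend arbitrarily on the test point.

### 3.2 The task

Fix $\eta>0$ and an infinite family of simple 3-regular graphs $(V,E)$ whose edge boundaries satisfy $|\partial U|\ge\eta|U|$ for $|U|\le|V|/2$ (see Hoory et al., 2006). Identify $E$ with $[n]$, choose signs $s_v$ with $\prod_v s_v=-1$, and set
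$$m=n^{12},\qquad w=\lfloor\eta|V|/2500\rfloor,\qquad D=500w .$$
Throughout, $n$ is sufficiently large. Since $w=\Theta(n)$, every factor $2^{O(n)}$ is $m^{o(w)}$.

Let $X=[m]^n$ be the set of *pointers* and $Y=\{\pm1\}^{n\times m}$ the set of *tables*. Both carry the uniform measure $\mu$. The input space has one coordinate for each pair $e=(v,\alpha)$ with $\alpha\in[m]^{\partial v}$. This coordinate stands for the equation
$$\textstyle\prod_{i\in\partial v}y_{i,\alpha_i}=s_v .$$
Hence $d=|V|m^3\le n^{37}$. Define
$$P(x)_{v,\alpha}=\mathbf 1\{\alpha=x_{\partial v}\},\qquad N(y)_e=-\mathbf 1\{y\text{ violates }e\}.$$
A sample is $(P(x),+1)$ or $(N(y),-1)$ with equal probability, where $x$ and $y$ are uniform.

The equations marked by $P(x)$ are unsatisfiable, since their product reads $1=-1$. Consider the classifier that predicts $+1$ exactly when the system $\{e:\xi_e>0\}$ is unsatisfiable. It is correct under every perturbation of $\ell_\infty$ norm below $1$, and Gaussian elimination computes it.

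## 4 Deterministic regime

**A signed attack.** The point $\xi(y):=N(y)+\frac12\mathbf 1$ lies in the radius-$\frac12$ box around $N(y)$. It would also lie in the box around $P(x)$ if $y$ satisfied all the equations marked by $x$. No table does. We construct a signed measure on tables that a verifier cannot tell apart from a distribution on such solutions.

Write $\chi_S(z)=\prod_{i\in S}z_i$. Put $\hat p(S)=\prod_{v\in U}s_v$ if $|S|\le D$ and $S=\partial U$ with $|U|\le|V|/2$. Otherwise put $\hat p(S)=0$. By expansion, such a set $U$ has size at most $|V|/5$ and is unique. Let
$$p=\sum_S\hat p(S)\chi_S,\qquad y_x=(y_{i,x_i})_{i\le n},\qquad \nu_x(b)=\mathbb E_y\,[\,p(y_x)\,b(y)\,].$$

Fix $I\subseteq[n]$ with $|I|\le D$. We have $\partial(U\triangle U')=\partial U\triangle\partial U'$, and $|U\triangle U'|\le2|V|/5$ for the sets above. So the sets $S\subseteq I$ with $\hat p(S)\ne0$ form a group, on which $\hat p$ is a character. Consequently
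$$\pi_I(\beta):=\mathbb E[p(z)\mid z_I=\beta]=\sum_{S\subseteq I}\hat p(S)\chi_S(\beta)\ \in\ \{0\}\cup[1,\infty).\tag{1}$$
Call $\beta$ *consistent* if $\pi_I(\beta)\neq0$. A consistent $\beta$ satisfies $\chi_{\partial v}(\beta)=s_v$ whenever $\partial v\subseteq I$.

**Notations.**

- A *core* is a pair $(I,\alpha)$ with $\alpha\in[m]^I$. Its size is $|I|$, and it is a core *of $x$* if $x_I=\alpha$.
- Its *fibres* are the sets $\{y:(y_{i,\alpha_i})_{i\in I}=\beta\}$. A table *passes* the core if it lies in a fibre with $\beta$ consistent.
- A function on $Y$ is *$k$-null for $x$* if there is a core of $x$, of size at most $k$, such that the function vanishes on every table passing that core.
- The pointer $x$ *refutes* $B\subseteq Y$ if $\mathbf 1_B$ is $w$-null for $x$. It *forces* $f\le u$ on $B$ if it refutes $B\cap\{f>u\}$.
- A nonempty $A\subseteq X$ is *spread* with core $(I,\alpha)$ if $x_I=\alpha$ on $A$, and $\Pr_{x\in A}[x_S=\gamma]\le m^{-|S|/2}$ for all $S$ disjoint from $I$ and all $\gamma$.

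**Properties of the attack.** The first lemma says that $\nu_x$ is nearly nonnegative on average. The second says that it nearly vanishes on linear combinations of null functions, *however large their coefficients are*. All proofs are in the supplementary material.

**Lemma 1.** *Let $A$ be spread with core $(I,\alpha)$, where $|I|\le D/2$. Let $b:Y\to[0,2]$ be supported in the fibre $\beta$, with $\mathbb Eb\ge m^{-n}$. Then*
$$\mathbb E_{x\in A}\,\nu_x(b)\ \ge\ \big(\tfrac12\pi_I(\beta)-m^{-40w}\big)\,\mathbb Eb .$$

**Lemma 2.** *Let $b_1,\dots,b_q$ be real functions on $Y$, with $q\le m^{2w}$. Let $L_x$ be the span of those that are $20w$-null for $x$, and put*
$$\delta(x)=\max\{\nu_x(Z):Z\in L_x,\ \|Z\|_\infty\le1\}.$$
*Then $\mathbb E_x\,\delta(x)\le m^{-200w}$.*

**What the verifier can deduce.** Together, these properties rule out short Farkas identities.

**Lemma 3.** *Let $A$ be spread with a core of size at most $w$, and let $B$ be a subset of a consistent fibre of that core. Assume $\mu(A)\ge m^{-w}$ and $\mu(B)\ge m^{-3w}$. Let $b_1,\dots,b_q$, with $q\le m^{2w}$, be supported in $B$ and have their nonzero values in $[1,2]$. Then some $x\in A$ admits no identity*
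$$\mathbf 1_B+\textstyle\sum_j\lambda_jb_j=0$$
*in which $\lambda_j\ge0$ whenever $b_j$ is not $w$-null for $x$.*

The next lemma shows that a linear program turns forced bounds into forced bounds, outside a small exceptional set. Errors therefore add along a deep network instead of multiplying.

Let $\mathcal F$ and $\mathcal G$ be finite families of functions on $Y_0\subseteq Y$, where the members of $\mathcal G$ are nonnegative and $1\in\mathcal G$. Say that $x$ *derives* $f\le u$ if, on $Y_0$, the function $u-f$ is a nonnegative combination of functions
$$\psi\quad\text{and}\quad\psi\cdot(u'-f'),$$
where $\psi\in\mathcal G$, $f'\in\mathcal F$, and $x$ forces $f'\le u'$ on $Y_0$.

**Lemma 4.** *Suppose all values of the functions in $\mathcal F\cup\mathcal G$ are multiples of $1/Q$ in $[-Q,Q]$. Suppose also that $|\mathcal F|,|\mathcal G|,\log_2Q\le m^{w/8}$. For each $f\in\mathcal F$ there are sets $X_{\rm bad},Y_{\rm bad}$, each of measure at most $m^{-w/2}$, with the following property. If $x\notin X_{\rm bad}$ derives $f\le u$, then $x$ forces $f\le u$ on $Y_0\setminus Y_{\rm bad}$.*

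**Lemma 5.** *If every $x\in A$ refutes $B$, then $\mu(A)\mu(B)\le3n^{-5}$.*

These lemmas yield the first main result.

**Theorem 1 (Robust but not verifiable).** *On the task of Section 3.2:*

1. *A deterministic network of size $\mathrm{poly}(d)$, with ReLU hidden units and one step unit at the output, has zero adversarial risk at $\ell_\infty$ radius $0.99$.*
2. *If $T\le2^{d^{1/80}}$, every deterministic network $g$ of size at most $T$ has $\mathrm{CA}_{1/2,T}(g)\le\frac12+d^{-1/8}$.*

**Consequence 1.** (*Training cannot always remove the convex relaxation barrier*) The theorem covers all architectures and weights within the size bound. It also survives tighter multi-neuron relaxations and exponentially many branches. A constant classifier already attains accuracy $1/2$.

**Consequence 2.** (*Certifiable universal approximators must be large*) The score of the network in part 1 has margin $1/2$. A ReLU network whose interval bounds approximate the range of this score within less than $1/2$ would certify the task. An $\exp(d^{\Omega(1)})$ size in the theorem of Baader et al. is therefore necessary, even when the target is itself a small network.

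## 5 Randomized regime

A mixture of classifiers with scores $h_i$ and weights $q_i$ is the network $g=\sum_iq_i\mathbf 1\{h_i>0\}$. It can outperform all its members when no single perturbation fools them together. A joint certificate can exploit this, because its steps and splits may involve several members. So Theorem 1 does not settle the question by averaging, and we prove the stronger statement directly.

**Theorem 2 (Mixtures meet the same barrier).** *If $T\le2^{d^{1/80}}$, every network $g$ of size at most $T$, deterministic or randomized, satisfies*
$$\mathrm{CA}_{1/2,T}(g)\le\tfrac12+d^{-1/8}$$
*on the task of Section 3.2.*

**Remark.** The Gaussian smoothing certificate of Cohen et al. (2019) also fails on this task. To cover the box, it must certify a Euclidean ball of radius $\sqrt d/2$. Violations of distinct equations are pairwise independent fair events, so all but $o(1)$ of the tables violate at most $0.6d$ equations. For these tables, $\|P(x)-N(y)\|_2^2\le0.6d+3|V|<d$ for every $x$, and the two balls meet.

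## 6 Discussion & Conclusion

A task can have a small robust network and yet have no small network or mixture that linear relaxations and branching can certify.

**The barrier belongs to the method.** The classifier of Section 3.2 is monotone, so evaluating it at two corners of a box decides its robustness. An efficient certificate therefore exists, but it uses parity reasoning that the verifiers above cannot reproduce.

**Limits of the result.** The task is artificial and the exponent $1/80$ is small, so the theorems give no numerical bound for image benchmarks. The gap in radius is a factor of about two. The model excludes semidefinite relaxations, and cutting planes whose directions depend on the test point and are reused in later case analyses. We leave larger gaps and these stronger verifiers open.

**Proof complexity.** Lemma 4 does not mention networks. The supplementary material uses it to prove an exponential lower bound for DAG-like Lovász–Schrijver refutations with coefficients written in binary. Lower bounds were known for tree-like proofs (Pitassi and Segerlind, 2012) and for restricted cuts (Dash, 2005). We know of no earlier superpolynomial bound for the general system.

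# Supplementary Material

## 1 Omitted proofs and additional result

**Preliminary facts.** We use Bonami's inequality: a polynomial $R$ of degree $k$ on the uniform cube satisfies $\|R\|_a\le(a-1)^{k/2}\|R\|_2$ for $a\ge2$. We also use the following standard fact.

**(S)** *If $\mu(A)\ge m^{-k/2}$, then $A$ contains a spread set of measure at least $m^{-k}$ whose core has size at most $k$.*

To see this, choose an inclusion-maximal $I$ for which some $\alpha$ has $\Pr_{x\in A}[x_I=\alpha]\ge m^{-|I|/2}$. By maximality, $A'=A\cap\{x_I=\alpha\}$ is spread. Both estimates follow from $m^{-|I|}\ge\mu(A')\ge m^{-k/2-|I|/2}$.

### Proof of Lemma 1

Draw $x$ uniformly from $A$ and, independently, $y$ with density $\varphi=b/\mathbb Eb$. For $S$ disjoint from $I$, put $c_S=\mathbb E\chi_S(y_x)$. Then $c_\emptyset=1$, and $c_S=\mathbb E_\mu[\varphi R_S]$, where
$$R_S(y)=\sum_\gamma\Pr_{x\in A}[x_S=\gamma]\prod_{i\in S}y_{i,\gamma_i}.$$
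Since $A$ is spread, $\|R_S\|_2\le m^{-|S|/4}=n^{-3|S|}$. The inequalities of Hölder and Bonami, with exponent $n^2$, give
$$|c_S|\le(2m^n)^{1/n^2}\,n^{|S|}\,n^{-3|S|}\le2n^{-2|S|}.$$
In particular, $\sum_{S\ne\emptyset}|c_S|\le1/2$.

Write $\mathbf 1_\beta(z)=\mathbf 1\{z_I=\beta\}$. The vector $y_x$ has density $2^{|I|}\mathbf 1_\beta\sum_Sc_S\chi_S$. Hence
$$\frac{\mathbb E_{x\in A}\nu_x(b)}{\mathbb Eb}=\sum_Sc_S\,a_S,\qquad a_S:=2^{|I|}\,\mathbb E_z[p\,\mathbf 1_\beta\chi_S].$$
Here $a_\emptyset=\pi_I(\beta)$. If $|S|\le D/2$, then $\pi_{I\cup S}\ge0$ by (1), which gives $|a_S|\le\pi_I(\beta)$. The terms with $|S|\le D/2$ therefore sum to at least $\pi_I(\beta)/2$.

For every $S$ we have $|a_S|\le2^{|I|}$, because $|\hat p|\le1$. The terms with $|S|>D/2$ thus have total absolute value at most $2\cdot4^nn^{-D}\le m^{-40w}$. ∎

### Proof of Lemma 2

View a matrix $K(x,y)$ as the operator $b\mapsto\mathbb E_yK(\cdot,y)b(y)$ from $L^2(Y)$ to $L^2(X)$. Duality between the trace and operator norms gives
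$$|\mathbb E_{x,y}K(x,y)K'(x,y)|\le\operatorname{rank}(K)\,\|K\|\,\|K'\|.\tag{2}$$
For a function $\phi$ on $\{\pm1\}^n$, put $M_\phi(x,y)=\phi(y_x)$. The operator $M_{\chi_S}$ reads one of $m^{|S|}$ distinct Fourier coefficients of $b$, selected by $x_S$. By Parseval's identity,
$$\operatorname{rank}M_{\chi_S}\le m^{|S|},\qquad\|M_{\chi_S}\|\le m^{-|S|/2}.\tag{3}$$

Choose $Z(x,\cdot)\in L_x$ attaining $\delta(x)$. Let $\chi=\chi_{[n]}$, and let $W=Z\circ M_{p\chi}$ be the entrywise product. Since $\chi^2=1$,
$$\mathbb E\delta=\mathbb E_{x,y}W(x,y)M_\chi(x,y).$$

**The norm of $W$.** The matrix $Z$ has rank at most $q$ and entries in $[-1,1]$. Choose a square submatrix of order $\operatorname{rank}Z$ with largest absolute determinant. By Cramer's rule, every row of $Z$ is a combination of the selected rows with coefficients in $[-1,1]$. So $Z$ is a sum of at most $q$ products $c(x)c'(y)$ with $|c|,|c'|\le1$.

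Every character in $p\chi$ has degree at least $n-D$. By (3),
$$\|W\|\le q\|M_{p\chi}\|\le q\,2^nm^{-(n-D)/2}.$$

**The rank of $W$.** For $|I|\le20w$, let $H_I(z)$ indicate that $z_I$ is inconsistent. Expand each row of $Z$ in its null functions, and group the terms by the index set $I$ of a witnessing core. This writes $Z$ as a sum of at most $q2^n$ terms $c_{j,I}(x)b_j(y)$, each supported where $H_I(y_x)=1$. The contribution of such a term to $W$ is a row and column rescaling of $M_{pH_I\chi}$.

If $|S\cup I|\le D$, the nonnegative function $\pi_{S\cup I}$ vanishes wherever its conditional average $\pi_I$ vanishes. Hence $\mathbb E[pH_I\chi_S]=0$. It follows that $pH_I\chi$ has degree at most $n-D+20w$. By (3),
$$\operatorname{rank}W\le q\,4^nm^{n-D+20w}.$$

**Conclusion.** Applying (2) with $\|M_\chi\|\le m^{-n/2}$ yields
$$\mathbb E\delta\le q^28^nm^{20w-D/2}\le m^{-200w}.\qquad∎$$

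### Proof of Lemma 3

**Trimming.** Start with $B'=B$. Consider the sets $B'\cap\operatorname{supp}b_j\cap\Phi$, where $\Phi$ is a fibre of a core of size at most $20w$. While one of them is nonempty with measure below $m^{-30w}$, delete it from $B'$.

There are at most $q4^nm^{20w}\le m^{23w}$ pairs $(j,\Phi)$, and each causes at most one deletion. So at the end $\mu(B')\ge m^{-3w}/2$. Put $b_j'=b_j\mathbf 1_{B'}$.

**Each function is null or has positive value.** Let $E_j$ be the set of $x$ for which $b'_j$ is not $20w$-null and $\nu_x(b'_j)<m^{-31w}$. We claim that $\mu(E_j)<m^{-10w}$.

Otherwise (S) gives a spread set $A'\subseteq E_j$ with a core of size at most $20w$. Split $b'_j$ over the fibres of this core. By trimming, every nonzero piece has mean at least $m^{-30w}\ge m^{-n}$. Some consistent fibre carries a nonzero piece, since $b'_j$ is not null for the members of $A'$. Summing Lemma 1 over the pieces gives
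$$\mathbb E_{x\in A'}\nu_x(b'_j)\ge\tfrac12m^{-30w}-2m^{-40w}>m^{-31w},$$
which contradicts $A'\subseteq E_j$.

**Choosing $x$.** Lemma 1 also gives $\mathbb E_{x\in A}\nu_x(\mathbf 1_{B'})\ge m^{-3w}/5$. Since $|p|\le2^n$, the set of $x\in A$ with $\nu_x(\mathbf 1_{B'})\ge m^{-3w}/10$ has measure at least
$$m^{-w}\,2^{-n}m^{-3w}/10\ge m^{-5w}.$$
The union of the $E_j$ has measure at most $m^{-8w}$. Apply Lemma 2 to the $b'_j$. By Markov's inequality, $\delta(x)\le m^{-100w}$ outside a set of measure at most $m^{-100w}$. We can therefore choose $x\in A$ with
$$\nu_x(\mathbf 1_{B'})\ge m^{-3w}/10,\qquad x\notin\textstyle\bigcup_jE_j,\qquad\delta(x)\le m^{-100w}.$$

**Conclusion.** Suppose this $x$ admits an identity as in the statement. Let $J$ be the set of $j$ for which $b'_j$ is not $20w$-null. For $j\in J$, the function $b_j$ is not $w$-null, so $\lambda_j\ge0$. Multiplying the identity by $\mathbf 1_{B'}$ shows that
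$$Z:=\mathbf 1_{B'}+\sum_{j\in J}\lambda_jb'_j\in L_x .$$
But $Z\ne0$, and
$$\nu_x(Z)\ge m^{-31w}\Big(1+\sum_{j\in J}\lambda_j\Big)\ge\tfrac12m^{-31w}\|Z\|_\infty .$$
This contradicts the bound on $\delta(x)$. ∎

### Proof of Lemma 4

Assume $Y_0\neq\emptyset$. Every $x$ forces, and hence derives, $f\le\max f$. Among the values $u$ for which $x$ derives $f\le u$, choose $u(x)$ to minimize the set $\{y\in Y_0:f(y)\le u\}$. This is possible because these sets are finite and nested. It suffices to force $f\le u(x)$.

For a core $C$ of size at most $w$, define
$$\theta_C=\min_A\ \max_{x\in A}u(x).$$
The minimum is over spread sets with core $C$ and measure at least $m^{-w}$, and is $+\infty$ if there are none.

**Claim.** *For each consistent fibre $\Phi$ of $C$, the set $B=Y_0\cap\Phi\cap\{f>\theta_C\}$ has measure below $m^{-3w}$.*

Suppose not. Let $A$ attain $\theta_C$, and put $\theta=\min_Bf$. For $x\in A$ we have $\theta-u(x)>0$, and
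$$0=(\theta-u(x))+(f-\theta)+(u(x)-f)\quad\text{on }B.\tag{4}$$
Replace the last term by its derivation.

Consider a bound $f'\le u'$ used in that derivation. Let $K\subseteq Y_0$ be the set of tables passing the core of $x$ that forces it, and let $M=\max_Kf'\le u'$. With complements taken in $Y_0$,
$$u'-f'=(u'-M)\mathbf 1_K+(M-f')\mathbf 1_K+u'\mathbf 1_{K^c}-f'_+\mathbf 1_{K^c}+f'_-\mathbf 1_{K^c}.$$
The first two terms are omitted if $K$ is empty. Otherwise they are nonnegative functions with nonnegative coefficients. The last three are multiples of nonnegative functions that are $w$-null for $x$. These properties survive multiplication by $\psi\mathbf 1_B$.

Up to its coefficient, each resulting function depends only on $\psi$, $f'$ and the core. There are at most $2^nm^w$ cores. The nonzero values of these functions, of the functions $\psi\mathbf 1_B$, and of $(f-\theta)\mathbf 1_B$ all lie in $[Q^{-2},2Q^2]$. Split each function over dyadic ranges and rescale the pieces into $[1,2]$. This gives one family, independent of $x$, with at most
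$$O\big(2^nm^w\,m^{3w/8}\big)\le m^{2w}$$
members.

Dividing (4) by $\theta-u(x)$ now gives, for every $x\in A$, an identity of the form in Lemma 3. This contradiction proves the claim.

**The exceptional sets.** Let $Y_{\rm bad}$ be the union of all the sets $B$ in the claim. Its measure is at most $4^nm^wm^{-3w}\le m^{-w/2}$.

Let $X_{\rm bad}$ be the set of $x$ such that $u(x)<\theta_C$ for every core $C$ of $x$ of size at most $w$. If its measure were at least $m^{-w/2}$, then (S) would give a spread subset competing in the definition of some $\theta_C$. The maximizer of $u$ on that subset would satisfy $u(x)\ge\theta_C$, which is impossible.

Finally, each $x\notin X_{\rm bad}$ has a core $C$ of size at most $w$ with $\theta_C\le u(x)$. Every table of $Y_0\setminus Y_{\rm bad}$ that passes $C$ satisfies $f\le\theta_C\le u(x)$. ∎

### Proof of Lemma 5

By (3),
$$\mathbb E_x|\nu_x(\mathbf 1_B)-\mu(B)|\le\sum_{S\ne\emptyset}m^{-|S|/2}\le2n^{-5}.$$
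Lemma 2, applied to the single function $\mathbf 1_B$, gives $\mathbb E_x[\mathbf 1_A(x)\,|\nu_x(\mathbf 1_B)|]\le m^{-200w}$. The triangle inequality completes the proof. ∎

### Proof of Theorem 1, part 1

Gaussian elimination gives a polynomial-size Boolean circuit that tests whether a set of the equations is unsatisfiable. ReLU units simulate it exactly on Boolean inputs.

Choose $2d+1$ disjoint open intervals of length $0.02/(2d+1)$ in $(-0.01,0.01)$. For each interval, build one copy of the circuit. Feed it the coordinates through a ramp that rises from $0$ to $1$ across that interval, and clip its output to $[0,1]$.

Each coordinate lies in at most one interval, so at least $d+1$ copies receive Boolean inputs. Within distance $0.99$ of $P(x)$, these copies see all the equations marked by $x$, and output $1$. Within distance $0.99$ of $N(y)$, they see only equations satisfied by $y$, and output $0$. The sum of all copies is thus at least $d+1$ in the first case and at most $d$ in the second. Threshold it at $d+\frac12$. ∎

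### Proof of Theorem 2, and of Theorem 1, part 2

**Steps are derivations.** Note that $\kappa:=\lfloor\log_2T\rfloor\le\sqrt n$. Evaluate the network at $\xi(y)\in\{\pm\frac12\}^d$, so that each affine form becomes a function on $Y$.

For a pattern $\tau$, let $\mathbf 1_\tau(y)$ indicate that $\tau$ is the actual pattern, where $f_j=0$ is assigned to the phase $t_j=0$. Let $\mathcal G$ consist of the functions $\mathbf 1_\tau$ and their products with the forms defining $\tau$, over all patterns on at most $\kappa$ units. These functions are nonnegative, and the empty pattern gives the constant $1$.

We have $|\mathcal F|,|\mathcal G|\le2^{O(n)}$. The bound on the weights allows an integer $Q$ with $\log_2Q=T^{O(1)}$. So the hypotheses of Lemma 4 hold on every $Y_0\subseteq Y$.

In a step, write $\ell_J=\sum_\tau\mathbf 1_\tau\ell_J$, and substitute the representation of $\ell_J$ belonging to each $\tau$. This shows that if $x$ forces the premises of a step, then $x$ derives its conclusion.

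**Deleting the exceptional sets.** Fix $\theta\in[0,1)$. Let $A_\theta$ be the set of $x$ for which $P(x)$ has a certificate of size at most $T$ and level above $\theta$. Let $B_\theta=\{y:g(\xi(y))\le\theta\}$.

The inequalities allowed in splits define at most $2T+2$ subsets of $Y$, because each input takes only two values there. A *cell of depth $j$* is an intersection of $j$ such subsets. There are $2^{O(n)}$ cells of depth at most $\kappa$.

Put $Y^0=B_\theta$. Given $Y^a$, apply Lemma 4 on $Y^a\cap\sigma$ for every cell $\sigma$ of depth at most $\kappa$ and every $f\in\mathcal F$. Obtain $Y^{a+1}$ by deleting all the sets $Y_{\rm bad}$. After $T$ rounds, let $A^*$ be $A_\theta$ with all the sets $X_{\rm bad}$ removed. On each side, the total deleted measure is at most $2^{O(n)}m^{-w/2}\le m^{-w/4}$.

**Following the tree.** Fix $x\in A^*$ and its certificate. We prove the following by induction from the leaves.

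> Consider a node whose subtree has $L$ leaves and $R$ steps. Let $\sigma$ be a cell of depth at most $\kappa-\lfloor\log_2L\rfloor$, and let $a+R\le T$. If $x$ forces all the node's bounds on $Y^a\cap\sigma$, then $x$ refutes $Y^{a+R}\cap\sigma$.

Note that a forced bound remains forced on any smaller set.

- *Leaf.* The leaf holds a bound that every table of $B_\theta$ violates. Forcing this bound is the same as refuting the set.
- *Step.* By Lemma 4, the new bound is forced on $Y^{a+1}\cap\sigma$. Apply the induction hypothesis to the child.
- *Split.* Let $f\le u$ be the bound added for a child with at most $L/2$ leaves, and let $R_1$ be the number of steps in that child's subtree. All its bounds are forced on $Y^a\cap\sigma\cap\{f\le u\}$, and this cell has admissible depth. By induction, $x$ refutes $Y^{a+R_1}\cap\sigma\cap\{f\le u\}$. Hence $x$ forces $-f\le-u$ on $Y^{a+R_1}\cap\sigma$. Apply the induction hypothesis to the other child, with the same cell $\sigma$.

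At the root, every box bound holds for all $\xi(y)$, except the bounds $\xi_e\ge\frac12$ with $e=(v,x_{\partial v})$. Each of these holds on all tables passing the core $(\partial v,x_{\partial v})$, so it is forced. Taking $\sigma=Y$, we conclude that every $x\in A^*$ refutes $Y^T$.

**Conclusion.** We have $\mu(A^*)+\mu(Y^T)\le1+\mu(A^*)\mu(Y^T)$. Lemma 5 therefore gives
$$\mu(A_\theta)+\mu(B_\theta)\le1+3n^{-5}+2m^{-w/4}\le1+4n^{-5}.$$
The point $\xi(y)$ lies in the box around $N(y)$, so any level certified at $N(y)$ is at most $1-g(\xi(y))$. Hence
$$\mathrm{CA}_{1/2,T}(g)\le\frac12\int_0^1\big(\mu(A_\theta)+\mu(B_\theta)\big)\,d\theta\le\frac12+2n^{-5}\le\frac12+d^{-1/8}.\qquad∎$$

### Lovász–Schrijver refutations

A Lovász–Schrijver refutation of a CNF is a sequence of linear inequalities $\ell\ge0$ ending in $-1\ge0$. Its axioms are the clauses and the bounds $0\le z\le1$ on each variable. Every other line equals, modulo the relations $z^2=z$, a nonnegative combination of products $z\ell'$ and $(1-z)\ell'$, where $z$ is a variable and $\ell'$ is an earlier line or an axiom. Lines may be reused. The size is the total bit length of the lines.

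Let $F_n$ have the $nm$ table entries as Boolean variables, together with variables $\rho_{i,a}$ for $i\in[n]$ and $a\in[m]$. It contains the clauses $\bigvee_a\rho_{i,a}$. For each $(v,\alpha)$, it also contains the four clauses stating that $\bigwedge_{i\in\partial v}\rho_{i,\alpha_i}$ implies equation $(v,\alpha)$. This formula is unsatisfiable and has $O(n^{37})$ clauses.

**Additional Result.** *Every Lovász–Schrijver refutation of $F_n$ has size $2^{\Omega(n\log n)}$.*

*Proof.* Suppose a refutation has size at most $m^{w/10}$. Substitute $\rho_{i,a}=\mathbf 1\{x_i=a\}$. Each line then reads $f_\ell(y)\le u_\ell(x)$. Let $\mathcal F$ consist of the functions $f_\ell$, including those of the axioms. Let $\mathcal G$ consist of $1$, the table bits and their complements. The hypotheses of Lemma 4 hold.

Every $x$ forces every axiom, with a core of size at most three. An inference from forced lines is a derivation, since the factors $\rho_{i,a}$ and $1-\rho_{i,a}$ are nonnegative constants once $x$ is fixed.

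Apply Lemma 4 once per line. The total deleted measure is $o(1)$. The last line shows that all but $o(1)$ of the pointers refute a common set of measure $1-o(1)$. This contradicts Lemma 5. ∎
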